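# Beyond Matrix Multiplication: Exact Miss Ratio and Data Movement Analysis for Block-Recursive Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic locality analysis is automatic for affine loops, but recursive programs are still analyzed by hand, one at a time. This work gives a general theory for *block-recursive* programs, in which every call passes fixed sub-blocks of its arguments to a fixed list of calls. The cache is fully associative LRU with one-cell lines. We show that 1) the exact reuse distance distribution of every such program is an explicit matrix product, from which the order of growth of its Data Movement Distance can be computed; 2) if the reuse distances of a fixed program are built from at most two powers of the block side, its exact miss count at any cache size is computable in time polylogarithmic in the problem size, whereas three powers can make the problem #P-complete; and 3) it is decidable whether two programs always have equal miss counts, but undecidable whether one never misses more than the other.

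## 1 Introduction

The cost of moving data depends on how a program behaves at every cache size. The miss ratio curve records this behavior, and Data Movement Distance (DMD) condenses it into one number. Divide-and-conquer algorithms are designed to use all cache sizes well, so they are the programs for which these measures matter most. Their standard analysis, however, bounds the curve only up to constant factors [8].

Smith, Goldfarb and Ding [1] gave the first exact curve for recursive matrix multiplication (RMM). They obtained it partly by analysis and partly by recognizing patterns in instrumented runs, checked it up to $256\times256$, and evaluated it in time $O(N^2\log N)$. They then bounded the DMD of several variants by separate arguments. They also argued that DMD can rank algorithms where miss ratio curves cannot.

Their work raises three questions. Does every recursive program have an exact curve of this kind? Can the curve be evaluated without enumerating the data? Can programs be compared mechanically, by their curves or by their DMD? This paper answers these questions for block-recursive programs.

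## 2 Main Contributions

All running times below treat the program as fixed. For every block-recursive program we give:

- a construction of its exact reuse distance distribution at all recursion depths (Theorem 1),
- a deterministic $(1+\varepsilon)$-approximation of its miss counts and DMD, in time polynomial in the depth and $1/\varepsilon$ (Theorem 2),
- an algorithm that finds the order of growth of its DMD, including logarithmic factors (Theorem 7).

We also locate the limits of exact analysis:

- Suppose reuse distances are built from the powers $n^d$ of block sides $n$, with $d$ in a set $D$ (Definition 3). If the ratios in $D$ are powers of one rational number, exact miss counts take polylogarithmic time. Otherwise they are #P-complete for some program (Theorems 3 and 4). Thus $\{1,2\}$, $\{2,3\}$ and $\{1,2,4\}$ are easy, and $\{1,2,3\}$ is hard.
- Equality of two programs' curves is decidable, and dominance is undecidable (Theorems 5 and 6). Comparison of their DMD up to constant factors is decidable.

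## 3 Background and Motivation

### 3.1 Locality Concepts

A *reuse* is a pair of consecutive accesses $s<t$ to one address. Its *reuse distance* $rd$ is the number of distinct addresses accessed in $(s,t]$. First accesses are *cold*. A fully associative LRU cache of $M$ cells misses on the cold accesses and on the reuses with $rd>M$ [2]. For an execution of recursion depth $k\ge1$, write

$$\mathrm{miss}_k(M)=\mathrm{cold}(k)+\#\{\text{reuses}: rd>M\},\qquad \mathrm{DMD}_k=\sum_{\text{reuses}}\sqrt{rd}.$$

The miss ratio is $\mathrm{miss}_k(M)/\mathrm{miss}_k(0)$.

### 3.2 Block-Recursive Programs

We name a block by the sequence of subdivisions that leads to it. If $x$ names a block, then $xc$ names its sub-block $c$.

**Definition 1 (Block-recursive program).** A program has a finite alphabet $\Sigma$ and finitely many procedures, one of which is *main*. A procedure $P(x_1,\dots,x_m)$ has

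- a *body*, a finite list of calls whose arguments have the form $x_rc$ with $c\in\Sigma$;
- a *base case*, a finite list of its parameters.

A call at level $i\ge1$ executes the calls in its body at level $i-1$. A call at level 0 accesses the addresses in its base case. The execution of depth $k$ calls main at level $k$ on distinct array names.

A level-$i$ *pointer* is an array name followed by $k-i$ letters. Addresses are level-0 pointers. Arguments may alias, and procedures may be mutually recursive. From now on, "program" means block-recursive program.

Temporaries need no extra construct, since a procedure can carry a heap pointer `h`. Here is RMM, with the loops abbreviating fixed lists and a dot denoting concatenation:

```
mm(z,x,y,h):                      base case: x, y, z
    for IJ in 11, 12, 21, 22:
        mm(h.t[I,J,1], x.I1, y.1J, h.s[I,J,1])
        mm(h.t[I,J,2], x.I2, y.2J, h.s[I,J,2])
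        add(z.IJ, h.t[I,J,1], h.t[I,J,2])

add(z,x,y):                       base case: x, y, z
    for c in 11, 12, 21, 22:
        add(z.c, x.c, y.c)
```

If the sixteen letters `t[...]` and `s[...]` are distinct, every temporary is fresh. If `t[I,J,l]` depends only on `l` and all the `s[...]` are equal, temporaries are reused.

The model also expresses Strassen's algorithm and the quadrant-recursive forms of transposition, triangular solve, Cholesky and Floyd–Warshall. It excludes data-dependent addresses and row-by-row loops. In particular, matrix additions run in recursive order.

### 3.3 Weighted Automata

A *counting sequence* has the form $u(i)=\alpha^{T}B^i\beta$, where the matrix $B$ and the vectors $\alpha,\beta$ have nonnegative integer entries. The number of words of length $i$ in a regular language is an example. Counting sequences are closed under addition. The value $u(i)$ has $O(i+1)$ bits and is computable in time polynomial in $i$.

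**Definition 2 (Automaton).** An *automaton* is a finite directed multigraph with a start state, a counting sequence $u_e$ on each edge $e$, and a finite multiset $\tau(q)$ of nonnegative integers at each state $q$.

A *path* of length $k$ is a walk $e_{k-1},\dots,e_0$ from the start state, together with an entry $f$ of $\tau$ at its last state. Edge $e_i$ is said to be at level $i$. The *weight* of the path is

$$f+\sum_{i<k}u_{e_i}(i).$$

Let $\sigma$ be a counting sequence. The automaton *describes* a program *with shift* $\sigma$ if, for each $k\ge1$, the reuse distances at depth $k$ are the path weights plus $\sigma(k)$, as multisets.

## 4 Recursive Program Miss Ratio Analysis

Our approach has three steps:

1. count the addresses that a collection of complete calls touches in one block;
2. follow both ends of a reuse down the call tree, keeping a bounded amount of state;
3. add a block's contribution to the distance once neither end can reach it.

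### 4.1 Footprints

A *slot* is a pair $(P,r)$, denoting the $r$-th parameter of procedure $P$. For a set $S$ of slots and a letter $c$, let $\delta(S,c)$ contain the slot $(Q,r')$ if, for some $(P,r)\in S$, the body of $P$ calls $Q$ with $x_rc$ as argument $r'$. Extend $\delta$ to words letter by letter.

Call $S$ *active* if $x_r$ occurs in the base case of $P$ for some $(P,r)\in S$. Let $\varphi_S(i)$ count the words $y\in\Sigma^i$ for which $\delta(S,y)$ is active. This is a counting sequence, and

$$\varphi_S(i+1)=\sum_{c\in\Sigma}\varphi_{\delta(S,c)}(i).\tag{1}$$

**Lemma 1 (Footprint).** Suppose a collection of level-$i$ calls receives the pointer $x$ in exactly the slots $S$. Together these calls access exactly $\varphi_S(i)$ addresses with prefix $x$.

*Proof.* Their children receive $xc$ in exactly the slots $\delta(S,c)$. By induction, their level-0 descendants receive $xy$ in exactly the slots $\delta(S,y)$. So $xy$ is accessed if and only if that set is active. ∎

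In particular, $\mathrm{cold}(k)=\sum_r\varphi_{\{(\mathrm{main},r)\}}(k)$.

### 4.2 Reuse Windows

Fix two accesses $s<t$, and let $U_i$ and $V_i$ be the level-$i$ calls that contain them. The *middle calls* of level $i$ are those executed strictly between $U_i$ and $V_i$. There are none if $U_i=V_i$. The *frontier* $\Pi_i$ is the set of arguments of $U_i$ and $V_i$. For a level-$i$ pointer $x$, let $S_i(x)$ be the set of slots in which middle calls receive $x$.

The *state* at level $i$ records

- whether $U_i=V_i$, and the procedures of these calls;
- which of their arguments are equal;
- the set $S_i(x)$ for each of their arguments $x$.

It does not record the pointers themselves, so there are finitely many states. By Lemma 1, the number of addresses that middle calls access outside the frontier blocks is

$$W_i=\sum_{x\notin\Pi_i}\varphi_{S_i(x)}(i).$$

At the top level, $W_k=0$.

**Lemma 2 (Descent).** Let $U_i$ be child $j$ of $U_{i+1}$, and let $V_i$ be child $j'$ of $V_{i+1}$. The state at level $i+1$ and the pair $(j,j')$ determine the state at level $i$. They also determine a sum $u$ of sequences $\varphi_S$ such that $W_i=W_{i+1}+u(i)$. Neither rule depends on $i$.

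*Proof.* Middle calls of level $i$ are of two kinds. The first kind are children of middle calls of level $i+1$. The second kind are the children of $U_{i+1}$ after $j$ and the children of $V_{i+1}$ before $j'$. When $U_{i+1}=V_{i+1}$, they are instead the children strictly between $j$ and $j'$. Calls of the second kind receive only extensions of pointers in $\Pi_{i+1}$, as do $U_i$ and $V_i$.

If $x\notin\Pi_{i+1}$, it follows that $xc\notin\Pi_i$ and $S_i(xc)=\delta(S_{i+1}(x),c)$. By (1), these pointers contribute exactly $W_{i+1}$ to $W_i$.

If $x\in\Pi_{i+1}$, then $S_i(xc)$ is the union of $\delta(S_{i+1}(x),c)$ and the slots in which calls of the second kind receive $xc$. Those slots can be read from the two bodies and the recorded equalities. The same information tells us which pointer $xc$ each argument of $U_i$ and $V_i$ is. This determines the new state. Finally, take

$$u=\sum_{x\in\Pi_{i+1},\ c\in\Sigma,\ xc\notin\Pi_i}\varphi_{S_i(xc)}.\qquad∎$$

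### 4.3 Final Distribution

Form an automaton on these states, starting from the state with $U=V=\mathrm{main}$. Give each state one edge for each pair $(j,j')$ of children, requiring $j\le j'$ when $U=V$. Lemma 2 supplies the target and weight of that edge. Walks of length $k$ then correspond bijectively to pairs of level-0 calls $U_0,V_0$ with $U_0$ no later than $V_0$.

At level 0 the frontier consists of addresses. Choose positions for $s$ and $t$ in the two base cases, in increasing order if $U_0=V_0$. A frontier address $x$ is accessed strictly between $s$ and $t$ exactly when $S_0(x)$ is active or $x$ occurs in the intervening part of the base cases.

The state and the two positions therefore determine whether $(s,t)$ is a reuse. They also determine the number $f\ge1$ of frontier addresses accessed in $(s,t]$. Put one entry $f$ in $\tau(q)$ for each pair of positions that forms a reuse. The distance of that reuse is $W_0+f$, which is the weight of its path. We have proved:

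**Theorem 1 (Reuse Distance Distribution).** *From any block-recursive program one can construct an automaton that describes it with shift 0. Consequently,*

$$\sum_{\text{reuses at depth }k}z^{rd}=\big(A_{k-1}(z)\cdots A_0(z)\,v(z)\big)_{\mathrm{start}},$$

*where $A_i(z)_{qq'}=\sum_{e:q\to q'}z^{u_e(i)}$ and $v(z)_q=\sum_{f\in\tau(q)}z^f$.*

For a small example, scan a matrix recursively in quadrant order $11,12,21,22$, and then in the order $11,21,12,22$. The window of a cell omits just the cells that precede it in the first scan and follow it in the second. So its distance is $4^k$, less $4^i$ for each level $i$ at which its letter is $21$. The distribution is $z^{4^k}\prod_{i<k}(3+z^{-4^i})$.

### 4.4 Algorithmic Form

The product has only $k$ factors, but its expansion can have $2^{\Omega(k)}$ terms. We want to evaluate the curve without expanding it. The rounding method for counting knapsack solutions [3] gives an approximation for every program.

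**Theorem 2 (Approximate Evaluation).** *For a fixed block-recursive program, $\mathrm{miss}_k(M)$ and $\mathrm{DMD}_k$ can be computed deterministically within a factor $1+\varepsilon$, in time polynomial in $k$, $1/\varepsilon$ and the length of $M$.*

*Proof.* Assume $\varepsilon\le1$ and use the automaton of Theorem 1. Let $G_{i,q}(x)$ count the paths of length $i$ and weight greater than $x$, with $q$ taken as start state. Then

$$G_{i+1,q}(x)=\sum_{e:q\to q'}G_{i,q'}(x-u_e(i)).$$

After each level, round every positive value up to a power of $1+\varepsilon/(4k)$. The functions stay nonincreasing, and their positive values lie between 1 and $2^{O(k)}$. Each therefore has $O(k^2/\varepsilon)$ steps, at integers of $O(k)$ bits. The accumulated error is a factor of at most $e^{\varepsilon/4}$ at every $x$.

Finally, $\mathrm{miss}_k(M)=\mathrm{cold}(k)+G_{k,\mathrm{start}}(M)$ and $\mathrm{DMD}_k=\int_0^\infty G_{k,\mathrm{start}}(x)\,d\sqrt x$. The integral of the rounded step function can be evaluated to the remaining precision in polynomial time. ∎

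Exact evaluation depends on the form of the weights.

**Definition 3 (Dimensions).** Let $D$ be a finite nonempty set of positive integers. A program *has dimensions $D$* if, for some integer $b\ge2$, it is described by an automaton with the following property. For every edge $e$ on a cycle, $u_e(i)$ agrees for all large $i$ with a fixed rational combination of $1$ and the terms $b^{di}$, $d\in D$. Any shift is allowed.

The set $D$ is *geometric* if all ratios of its elements are integer powers of one rational number $\theta>1$.

Here $b^i$ is the side of a level-$i$ block, and $N=b^k$ is the problem size. Every set with at most two elements is geometric. By Theorem 1, a program has dimensions $D$ whenever the footprints $\varphi_S$ in its automaton have the stated form. For instance, a program whose footprints are vectors, full matrices or triangles has dimensions $\{1,2\}$.

It is natural to compare a distance with $M$ digit by digit. With dimensions $\{2,3\}$, however, the edge at level $i$ affects both digit $2i$ and digit $3i$. A left-to-right count would have to remember $\Theta(k)$ edges. We avoid this by visiting the digits in another order.

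**Lemma 3 (Sweep).** Fix a rational $\theta>1$ and an integer $m$. Let each site $0,\dots,n-1$ hold a variable with a bounded domain, and let each value have a bounded nonnegative integer score. Suppose every constraint involves either two consecutive sites or a subset of $\{j,\theta j,\dots,\theta^mj\}$ for some site $j$. Then the solutions with a given total score can be counted in time $n^{O(1)}$.

*Proof.* Write each site $j\ge1$ as $\theta^a\xi$, with $a$ an integer and $1\le\xi<\theta$. Process site 0 first, then the other sites in increasing order of $\xi$, breaking ties by increasing $a$. Call a processed site *open* if it shares a constraint with an unprocessed site.

Within each range $[\theta^a,\theta^{a+1})$, the processed sites always form an initial segment. There are $O(\log n)$ ranges, so constraints on consecutive sites leave $O(\log n)$ sites open.

The sites among $j,\theta j,\dots,\theta^mj$ have the same $\xi$, and they lie within $m+1$ consecutive places of the order. Constraints of this kind can therefore keep open only the last $m$ processed sites.

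Maintain the number of consistent partial solutions for each assignment to the open sites and each partial score. This table has $2^{O(\log n)}\cdot O(n)=n^{O(1)}$ entries. To process a site, try its values, check the constraints that it completes, and sum out the sites that are no longer open. ∎

**Theorem 3 (Exact Evaluation).** *Fix a block-recursive program with a geometric set of dimensions. Then $\mathrm{miss}_k(M)$ can be computed exactly in time polynomial in $k=\log_bN$ and the length of $M$.*

*Proof.* The cold count and the total number of paths are counting sequences. It suffices to count the paths of weight at most $M-\sigma(k)$.

An edge on no cycle occurs at most once in a path. Enumerate which such edges occur and at which levels. Also enumerate the last state, its entry $f$, and the edges at the boundedly many low levels where the form in Definition 3 may fail. This gives $k^{O(1)}$ cases. In each case, the remaining *free* levels use only edges on cycles.

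After clearing denominators, an edge $e$ at a free level $i$ contributes

$$a_0(e)+\sum_{d\in D}a_d(e)b^{di}$$

with integer coefficients. Adding one constant to all coefficients changes every path's weight by the same known amount. So we may assume that they lie in $[0,C]$ for a constant $C$. Move the contributions of the fixed levels into the threshold, and treat their coefficients as zero.

Now also enumerate the score $\sum_ia_0(e_i)$, which is at most $Ck$. The weight condition becomes

$$X:=\sum_{i<k}\sum_{d\in D}a_d(e_i)b^{di}\le Y$$

for a known integer $Y$. Discard cases with $Y<0$, and cap $Y$ at $C\sum_{i,d}b^{di}$. Let $d^*=\max D$, and choose $n=O(k)$ with $n\ge d^*k$ and $Y<b^n$.

We have $X\le Y$ exactly when $X+Z=Y$ for some $Z\ge0$, and this $Z$ is unique. Write $Y_j$ and $Z_j$ for base-$b$ digits and $\gamma_j$ for the carries. The equation is equivalent to $\gamma_0=\gamma_n=0$ together with

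$$\gamma_j+Z_j+\sum_{d\in D:\ d\mid j,\ j/d<k}a_d(e_{j/d})=Y_j+b\gamma_{j+1}\qquad(0\le j<n).\tag{2}$$

The carries are uniquely determined, and by induction they lie in $[0,|D|C+1]$.

Let site $j$ hold $Z_j$, $\gamma_j$, $\gamma_{j+1}$ and, if $j<d^*k$, a copy of $e_{\lfloor j/d^*\rfloor}$. Constraints on consecutive sites ensure that copies agree and that the edges form a walk belonging to the current case. Charge the score $a_0(e_i)$ at site $d^*i$.

In (2), read $e_{j/d}$ from site $(d^*/d)j$. Since $D$ is geometric, $d^*/d$ is a bounded nonnegative power of $\theta$. Lemma 3 now counts the solutions. ∎

### 4.5 Limits of Exact Evaluation

We next show that Theorem 3 fails for every other set $D$, unless all of #P is computable in polynomial time. The first step is a partial converse to Theorem 1.

**Lemma 4 (Realization).** Suppose each weight $u_e(i)$ of an automaton is a finite sum of terms $\lambda^i$ with positive integers $\lambda$, repetitions allowed. Suppose each $\tau(q)$ is empty or $\{0\}$. Then one can construct a program that the automaton describes with some shift.

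*Proof.* Let $\mathrm{Scan}_\lambda(h)$ call itself on $\lambda$ distinct sub-blocks of $h$, with base case $h$. At level $i$ it accesses $\lambda^i$ addresses once each.

Use the edges as letters. Let $\mathrm{Pad}_e(h)$ be a list with one call $\mathrm{Scan}_\lambda(hc)$ for each term of $u_e$, where every such call has its own new letter $c$. For each state $q$, define two procedures. Both run through the edges $e:q\to q'$ in the same order:

$$L_q(x,h):\quad\text{for each } e:\quad L_{q'}(xe,he);\ \ \mathrm{Pad}_e(h)$$

$$R_q(x,h):\quad\text{for each } e:\quad \mathrm{Pad}_e(h);\ \ R_{q'}(xe,he)$$

Their base case is $x$ if $\tau(q)=\{0\}$, and empty otherwise. The body of $\mathrm{main}(x,h,h')$ is the body of $L_{\mathrm{start}}(x,h)$ followed by that of $R_{\mathrm{start}}(x,h')$.

Every padding address is accessed once. Each path $w$ gives one address $xw$, which is accessed once in each half. These are the only reuses.

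Let $\sigma(k)$ be the number of accesses in the first half. Pair each of them with its counterpart in the second half, obtained by replacing $h$ with $h'$. Consider the window of $xw$. A pair from the padding of an edge along $w$ has both members in the window. Every other pair has exactly one member in it. So the distance is $\sigma(k)+\sum_iu_{e_i}(i)$. ∎

We use a special case of Baker's theorem [4, Theorem 3.1]. If $\theta$ and $\eta$ are multiplicatively independent positive rationals, there is an integer $C$ such that

$$|a\ln\eta-a'\ln\theta|\ge\ell^{-C}\tag{3}$$

for all $\ell\ge2$ and all integers $a,a'$ of absolute value at most $\ell$, not both zero.

**Theorem 4 (Hardness).** *If $D$ is not geometric, there is a fixed block-recursive program with dimensions $D$ for which computing $\mathrm{miss}_k(M)$ is #P-complete under Turing reductions. The inputs $N=b^k$ and $M$ are in binary.*

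*Proof.* Membership in #P follows from Theorem 1. For hardness we reduce from counting the satisfying assignments of a CNF formula [5].

Let $d_1=\min D$. The ratios $d/d_1$ generate a free abelian group, which is not cyclic because $D$ is not geometric. So two of them, $\theta=d_2/d_1$ and $\eta=d_3/d_1$, are multiplicatively independent. Both exceed 1.

*The automaton.* States are pairs of bits $(v,o)$. The start state is $(0,0)$, and every $\tau(q)$ is $\{0\}$. A *rule* is a set of 8-bit tuples, each listing a source state, a target state and four *ports* $\alpha,\alpha',\beta,\beta'$. Number the rules $0,\dots,R-1$ and put $b=9R$. For each rule $\rho$ and each tuple in it, create an edge of weight

$$u(i)=(9\rho+3\alpha+\beta)\,b^{d_1i}+3(1-\alpha')\,b^{d_2i}+(1-\beta')\,b^{d_3i}.$$

Lemma 4 turns this fixed automaton into a program with dimensions $D$.

Prescribe a rule $\rho_i$ for every level, and put

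$$T=\sum_{i<k}\big(9\rho_ib^{d_1i}+3b^{d_2i}+b^{d_3i}\big).$$

In the weight of a path, each base-$b$ digit receives at most one term of each of the three kinds. It has the form $9\rho+3y+y'$ with $y,y'\in\{0,1,2\}$. So there are no carries, and the digit determines $\rho$, $y$ and $y'$. A path therefore has weight $T$ exactly when it uses the prescribed rules and

$$\alpha'_i=\alpha_{\theta i},\qquad\beta'_i=\beta_{\eta i}\qquad\text{for all rational } i\ge0.\tag{4}$$

Here a port whose index is not a level is read as 0. The number of such paths is $\mathrm{miss}_k(\sigma(k)+T-1)-\mathrm{miss}_k(\sigma(k)+T)$.

*A grid of levels.* Let the formula have $n$ variables and $m$ clauses, and put $\ell=m+n$. Define $\mu_0=1$ and

$$\mu_{t+1}=\begin{cases}\eta\mu_t&\text{if }\mu_t<\theta,\\ \mu_t/\theta&\text{otherwise.}\end{cases}$$

Every $\mu_t$ lies in $[1,\theta\eta)$. For $s<t<m$, we have $\mu_t/\mu_s=\eta^a\theta^{-a'}$ with $a,a'\ge0$ and $a+a'=t-s$. By (3), $|\mu_t-\mu_s|\ge|\ln\mu_t-\ln\mu_s|\ge\ell^{-C}$.

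Let $K=\lceil\ell^C(\theta\eta d_1n+2)\rceil$. For $0\le t<m$ and $0\le r<n$, let the *segment* $J(t,r)$ consist of the integers in

$$\big[\mu_t(K+d_1r),\ \mu_t(K+d_1(r+1))\big).$$

For fixed $t$ these segments are nonempty and adjacent. Call their union *column* $t$. By the choice of $K$, different columns are separated by at least one unused integer. Take $k=\lceil\theta\eta(K+d_1n)\rceil+1$, which is polynomial in $\ell$.

Of the real intervals defining $J(t,r)$ and $J(t+1,r)$, one is the other multiplied by $\theta$ or by $\eta$. The smaller has length at least $d_1$, so it contains a multiple $i$ of $d_1$. Then $\theta i$ or $\eta i$, respectively, is an integer in the larger. Choose one such pair of levels as the *link* between the two segments.

*The rules.* Let $(v_i,o_i)$ be the target state of the edge at level $i$. Prescribe the following.

- Outside the columns, $(v_i,o_i)=(0,0)$.
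- At the highest level of $J(t,r)$, the bit $v_i$ is free. We have $o_i=1$ exactly when $o_{i+1}=1$ or setting variable $r$ to $v_i$ satisfies clause $t$.
- At the other levels of a segment, the state is unchanged.
- At the lowest level of a column, we also require $o_i=1$.
- At each end $i$ of a link, the port that (4) matches with the other end equals $v_i$. All other ports are 0.

Under these rules, (4) says exactly that all segments for variable $r$ carry the same value. Column $t$ checks that these values satisfy clause $t$. The values determine the whole path. So paths of weight $T$ correspond bijectively to satisfying assignments. ∎

### 4.6 Verification

The formulas in [1] were validated by testing finitely many sizes. When two block-recursive programs are compared for equality, a finite test of computable length is a proof.

**Theorem 5 (Equality).** *Given two block-recursive programs, it is decidable whether their miss counts agree for all $k\ge1$ and $M\ge0$.*

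*Proof.* For the automaton of Theorem 1, define elements of $\mathbb Z[z]$ by

$$y_S(i)=z^{\varphi_S(i)},\qquad h_q(i)=\big(A_{i-1}(z)\cdots A_0(z)v(z)\big)_q.$$

By (1), $y_S(i+1)=\prod_cy_{\delta(S,c)}(i)$. By Lemma 2, each $z^{u_e(i)}$ is a monomial in the $y_S(i)$. Hence the vector $\mathbf w(i)$ of all these quantities, for both programs, satisfies $\mathbf w(i+1)=\Phi(\mathbf w(i))$ for a fixed polynomial map $\Phi$ with integer coefficients.

The miss counts agree at depth $k$ exactly when the distance distributions and the values $z^{\mathrm{cold}(k)}$ agree. These are two polynomial equations $g_1(\mathbf w(k))=g_2(\mathbf w(k))=0$.

Let $I_n$ be the ideal over $\mathbb Q$ generated by $g_1\circ\Phi^j$ and $g_2\circ\Phi^j$ for $0\le j\le n$. By Hilbert's basis theorem, $I_{n+1}=I_n$ for some $n$, and Gröbner bases find such an $n$. Composing the membership identities with $\Phi$ shows inductively that all later ideals equal $I_n$. So agreement at depths $1,\dots,n+1$ implies agreement at every depth. ∎

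An optimizer would rather know that a transformation never adds misses. No algorithm can decide this.

**Theorem 6 (Dominance).** *Given block-recursive programs $P$ and $P'$, it is undecidable whether $\mathrm{miss}^P_k(M)\le\mathrm{miss}^{P'}_k(M)$ for all $k$ and $M$. This holds even if both have dimensions $\{1,2\}$ and they differ only in the order of accesses within base cases.*

*Proof.* A queue machine has a deterministic finite control. Each step removes one symbol from a queue and appends at most two. It halts when no transition applies. Such a machine can simulate a Turing machine by cycling the configuration through a queue that never empties, so halting is undecidable.

Assume the queue initially holds one symbol, coded 0. This symbol is never written, and only the start state reads it. The start state has no other transition and is never re-entered.

Pad every output to length two with a dummy symbol. Reading a dummy leaves the state unchanged and appends two dummies, so padding does not affect halting. Code the symbols other than 0 as $1,\dots,b-1$. Now step $i\ge0$ reads symbol number $i$ and writes symbols number $2i+1$ and $2i+2$.

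Build an automaton on the machine's states. Consider a transition from $q$ to $q'$ that reads $c$. For each pair $(c',c'')$ obtained from its output by replacing zero or more symbols with 0, create a reversed edge $q'\to q$ of weight

$$u(i)=c\,b^i+(b^3-c'b-c''b^2)\,b^{2i}.$$

The coefficients are nonnegative. Add a state $*$ with a single loop of weight $b^{2i+3}$. Let $\tau=\{0\}$ at $*$ and at the machine's start state, and let $\tau$ be empty elsewhere. Give the automaton a new start state with a copy of every edge, so that a path may begin anywhere.

There is one path ending at $*$, and its weight is $T_k=\sum_{i<k}b^{2i+3}$. Call the others *machine paths*. A machine path has weight $T_k$ exactly when

$$\sum_{i<k}c_ib^i=\sum_{i<k}\big(c'_ib^{2i+1}+c''_ib^{2i+2}\big).$$

Both sides are base-$b$ expansions, and $c_j\ne0$ for $1\le j<k$. Equality says that each symbol read after the first is the one written for its position, and that all outputs at positions $k$ and above were replaced by 0. So such a path exists exactly when the machine performs $k$ steps.

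Apply Lemma 4, and add an access to $h$ in each nonempty base case. In $L_q$ use the order $x,h$. In $R_q$, the pairing argument shows that the order $x,h$ gives distance $\sigma(k)+\text{weight}$, where $\sigma$ now counts the extra accesses too. The order $h,x$ gives one more.

Let $P$ use the order $h,x$ only in $R_*$. Let $P'$ use it only in $R_q$ for the machine's start state $q$. Then

$$\mathrm{miss}^{P'}_k(M)-\mathrm{miss}^{P}_k(M)=\#\{\text{machine paths of weight }M-\sigma(k)\}-[M=\sigma(k)+T_k].$$

This is nonnegative for all $k$ and $M$ exactly when the machine never halts. ∎

## 5 Data Movement Distance Analyses

### 5.1 General Recursive Programs

Given $n_0$ and $p$, divide the nonnegative integers into *classes*: the singletons below $n_0$, and the residue classes modulo $p$ from $n_0$ on. Call a nonnegative sequence *tame* if, for some $n_0$ and $p$, on each class it is either identically zero or $\Theta((n+1)^a\lambda^n)$. Here $\lambda\ge1$ is algebraic and $2a$ is a nonnegative integer.

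Counting sequences are tame with integer $a$ [7, Theorem V.3]. Their supports are computable, and their parameters can be computed from their rational generating functions. Their square roots are therefore tame too.

Tame sequences are effectively closed under sums, products and convolutions. For a convolution, pass to a common period and treat each pair of classes separately. A singleton only shifts and scales the other sequence. Two infinite classes with parameters $(a,\lambda)$ and $(a',\lambda')$ give order $n^a\lambda^n$ if $\lambda>\lambda'$, and order $n^{a+a'+1}\lambda^n$ if $\lambda=\lambda'$.

Take the automaton of Theorem 1, and choose classes that serve all its weights. For an edge $e$ and an infinite class $\Gamma$, define on each path

$$Y_{e,\Gamma}=\sum_{i\in\Gamma:\ e_i=e}u_e(i).$$

A reuse distance is a sum of boundedly many such terms and a remainder between 1 and a constant. Hence

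$$\mathrm{DMD}_k=\Theta\Big(\#\text{paths}+\sum_{e,\Gamma}\ \sum_{\text{paths}}\sqrt{Y_{e,\Gamma}}\Big).\tag{5}$$

**Lemma 5 (Edge Contribution).** Each inner sum in (5) is tame as a function of $k$, with computable parameters.

*Proof.* Write $Y=Y_{e,\Gamma}$. We may assume $u_e(i)=\Theta((i+1)^a\lambda^i)$ on $\Gamma$, since otherwise $Y=0$. For a path with $Y>0$, let $i$ and $i-n$ be the highest and lowest levels in $\Gamma$ at which it uses $e$. Cut the path into three independently chosen parts.

- The part above level $i$ ends at the source of $e$ and avoids $e$ at levels congruent to $i$ modulo $p$. Let there be $F(k-1-i)$ choices.
- The next $n$ edges form a closed walk that begins with $e$. Let there be $L(n)$ choices, where $L(0)=1$ and $L(n)=0$ unless $p\mid n$.
- The rest begins with $e$ and does not use it again at a level in $\Gamma$. Let there be $B(i-n)$ choices, where $B$ vanishes outside $\Gamma$.

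A finite automaton can check each of these conditions, so $F$, $L$ and $B$ are counting sequences.

If $\lambda>1$, summing a geometric series gives $Y=\Theta(u_e(i))$. In this case put $L^*(n)=L(n)$.

If $\lambda=1$, then $Y\le\bar Y$ for some $\bar Y=\Theta((n+1)u_e(i))$. For $j\le n/2$ divisible by $p$, the fraction of these paths that use $e$ at level $i-j$ is $L(j)L(n-j)/L(n)$.

By the Perron–Frobenius theorem, $L(n)=\Theta(g^n)$ on its support, for some $g$. The support is closed under addition, so it is $\{0\}$ or contains all large multiples of its greatest common divisor. The fraction is therefore $\Omega(1)$ for $\Omega(n+1)$ values of $j\le n/2$. For those values, $u_e(i-j)=\Omega(u_e(i))$.

Thus the mean of $Y$ is $\Omega(\bar Y)$. Since $Y/\sqrt{\bar Y}\le\sqrt Y\le\sqrt{\bar Y}$, the mean of $\sqrt Y$ is $\Theta(\sqrt{\bar Y})$. In this case put $L^*(n)=\sqrt{n+1}\,L(n)$.

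In both cases,

$$\sum_{\text{paths}}\sqrt Y=\Theta\Big(\sum_{i<k}F(k-1-i)\sqrt{u_e(i)}\sum_{n\le i}L^*(n)B(i-n)\Big).$$

The right side is built from tame sequences by products and convolutions. ∎

Combining (5) with Lemma 5 gives:

**Theorem 7 (DMD of Recursive Programs).** *From any block-recursive program one can compute a period $p$ with the following property. On each residue class of $k$ modulo $p$, either $\mathrm{DMD}_k$ is eventually zero or*

$$\mathrm{DMD}_k=\Theta(k^a\lambda^k),$$

*where $\lambda\ge1$ is algebraic and $a\in\{0,\tfrac12,1,\dots\}$. The case and the parameters are computable. In particular, it is decidable whether $\mathrm{DMD}^P_k=O(\mathrm{DMD}^{P'}_k)$.*

The theorem gives the order of growth and not a leading coefficient. Theorem 2 supplies numerical values at any given size.

### 5.2 Matrix Multiplication

Let $N=2^k$. In RMM, each pointer denotes either a matrix or a heap. A matrix has footprint $4^i$. A heap has footprint $2(8^i-4^i)$ with fresh temporaries and $\frac23(4^i-1)$ with reused ones. So the two versions have dimensions $\{2,3\}$ and $\{2\}$.

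Encode Strassen's algorithm in the same way, with the products $M_1,\dots,M_7$ computed in their usual order and written to temporaries. If all children share one heap, its footprint is a multiple of $4^i-1$, and the program has dimensions $\{2\}$.

With fresh temporaries the heap footprint contains $7^i$, but this term occurs on no cycle. To see this, delete the states that lie on no path. The only quadrants passed directly to a product are $A_{11},A_{22},B_{11},B_{22}$. Each is read earlier in a sum for $M_1$, and later in a sum for $M_6$ or $M_7$. So a multiplication at positive level makes its first and last access to each cell of its matrix arguments inside its own additions.

Heaps are private. Once $U_i\ne V_i$, each end of a reuse therefore passes through at most one multiplication before entering an addition. An edge on a cycle either keeps $U=V$ and has weight zero, or involves only additions and has weight a multiple of $4^i$. The program again has dimensions $\{2\}$.

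**Corollary 1.** *For RMM and Strassen's algorithm with recursive additions, with or without temporary reuse, the exact miss count at any cache size is computable in time polylogarithmic in $N$.*

Their DMD orders can be read directly from the call tree. Let $r$ be 8 for RMM and 7 for Strassen, and let $\varphi(i)$ be the heap footprint. Each of the $r^{k-i}$ multiplications at level $i\ge1$ has $O(4^i)$ reuses between different children, each of distance $O(4^i+\varphi(i))$. The reuses of $B_{12}$ include $\Omega(4^i)$ that span a whole child multiplication. Additions contain no reuses. Hence

$$\mathrm{DMD}_k=\Theta\Big(\sum_{i=1}^k r^{k-i}4^i\sqrt{4^i+\varphi(i)}\Big).$$

### 5.3 Summary

| Algorithm | Temporaries | Dimensions | DMD order in [1] | DMD order here |
|---|---|---|---|---|
| RMM | fresh | $\{2,3\}$ | $\Theta(N^{3.5})$ | $\Theta(N^{3.5})$ |
| RMM | reused | $\{2\}$ | $O(N^{10/3})$ | $\Theta(N^3\log N)$ |
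| Strassen | fresh | $\{2\}$ | $O(N^{2+(\log_27)/2})$ | $\Theta(N^{2+(\log_27)/2})$ |
| Strassen | reused | $\{2\}$ | $O(N^{3.23})$ | $\Theta(N^3)$ |

The orders for reused temporaries agree with classical analyses of hierarchical and cache-oblivious memory [8, 9], and we do not claim them as new. The new result for these four programs is Corollary 1.

## 6 Related Work

The closest work is that of Smith, Goldfarb and Ding [1], whose decomposition of RMM by tree level motivates Section 4. Their formulas for temporaries appear to assume row-by-row additions, so they need not agree entry by entry with our encoding. Frigo et al. [8] analyze recursive algorithms up to constant factors. Aggarwal et al. [9] study memories whose access cost is a power of the depth.

For affine loops, Chatterjee et al. [10] express exact cache behavior in Presburger arithmetic, and Gysi et al. [11] count stack distances symbolically. Zhu et al. derive fully symbolic locality formulas [12] and DMD expressions [13]. These methods do not treat recursion of unbounded depth. Hanlon et al. [14] count misses for a matrix multiplication loop over bit-interleaved layouts by working on address digits. Monniaux [15] studies a different problem for programs with procedures, namely whether some control path produces a hit or a miss.

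Several of our tools have precedents. Dumont and Thomas [16] write sums over prefixes of substitution sequences as sums over levels. Charlier et al. [17] represent counts definable in automatic sequences by matrix products. Theorem 1 obtains an additive form for the number of *distinct* addresses in a window, despite overlap and aliasing. The logarithmic width in Lemma 3 resembles the small treewidth of hyperbolic grids used by Kopczyński [18]. The ideal chain in Theorem 5 is the zeroness test for polynomial automata [6]. That successor and doubling together can lead to undecidability goes back to Robinson [19].

## 7 Conclusion

Every block-recursive program has an exact LRU miss ratio curve and a DMD order that can be derived mechanically. When its distances are built from powers of the block side, the ratios of the exponents decide whether fast exact evaluation is guaranteed. DMD also has a precise advantage as a way to rank these programs: comparing DMD orders is decidable, while dominance of miss ratio curves is not.

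We leave open the leading coefficient in Theorem 7, exact evaluation when unrelated rates such as $4^i$ and $7^i$ both occur on cycles, and programs that mix recursion with row-by-row loops.

## References

[1] W. Smith, A. Goldfarb, C. Ding. Beyond Time Complexity: Data Movement Complexity Analysis for Matrix Multiplication. arXiv:2203.02536, 2022.

[2] R. Mattson, J. Gecsei, D. Slutz, I. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems Journal*, 1970.

[3] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.

[4] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[5] L. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 1979.

[6] M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.

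[7] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[8] M. Frigo, C. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. *FOCS*, 1999.

[9] A. Aggarwal, B. Alpern, A. Chandra, M. Snir. A model for hierarchical memory. *STOC*, 1987.

[10] S. Chatterjee, E. Parker, P. Hanlon, A. Lebeck. Exact analysis of the cache behavior of nested loops. *PLDI*, 2001.

[11] T. Gysi, T. Grosser, L. Brandner, T. Hoefler. A fast analytical model of fully associative caches. *PLDI*, 2019.

[12] Y. Zhu, Y. Pan, C. Ding, Y. Wu. Fully Symbolic Analysis of Loop Locality: Using Imaginary Reuse to Infer Real Performance. arXiv:2603.10196, 2026.

[13] Y. Zhu, Y. Pan, Y. Wu, C. Ding. AutoLALA: Automatic Loop Algebraic Locality Analysis for AI and HPC Kernels. arXiv:2604.05066, 2026.

[14] P. Hanlon, D. Chung, S. Chatterjee, D. Genius, A. Lebeck, E. Parker. The combinatorics of cache misses during matrix multiplication. *Journal of Computer and System Sciences*, 2001.

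[15] D. Monniaux. The complexity gap in the static analysis of cache accesses grows if procedure calls are added. arXiv:2201.13056, 2022.

[16] J.-M. Dumont, A. Thomas. Systèmes de numération et fonctions fractales relatifs aux substitutions. *Theoretical Computer Science*, 1989.

[17] É. Charlier, N. Rampersad, J. Shallit. Enumeration and decidable properties of automatic sequences. *International Journal of Foundations of Computer Science*, 2012.

[18] E. Kopczyński. Hyperbolic Minesweeper is in P. *FUN*, 2021.

[19] R. M. Robinson. Restricted set-theoretical definitions in arithmetic. *Proceedings of the AMS*, 1958.
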